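# Confidence Machines are universal to within a constant factor for most sample sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Any predictor that is valid under the iid assumption is known to be replaceable by a Transductive Confidence Machine (TCM, or conformal predictor). In the known results a p-value $p$ is multiplied by a factor, such as $p^{-\epsilon}$, that is unbounded as $p\to0$. We show that for most sample sizes, counted on the logarithmic scale, a constant factor suffices with high probability. The constants are explicit and depend on neither the predictor nor the data distribution. The same is true of the much simpler Inductive Confidence Machine, with no extra data. We also find when such a guarantee is possible: it holds over the sample sizes between $2^a$ and $2^{a+K}$ if and only if $a/K$ stays bounded.

## 1 Introduction

A learning algorithm is more useful when it reports how far its predictions can be trusted. TCM does this by attaching a p-value to each possible label of the test object, and these p-values are valid whenever the examples are iid [11]. Inductive Confidence Machine (ICM, or split conformal predictor) [5] is a cheaper version that trains only once. Since we want the p-values of false labels to be small, it is important to know how much is lost by using these methods rather than arbitrary valid ones.

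TCM loses nothing against predictors that are valid under exchangeability and ignore the order of the training set ([3], Proposition 1; see also [7]). The iid assumption is harder. For it, Nouretdinov, Vovk, V'yugin and Gammerman ([3], Proposition 2; see also [4]) obtained

$$\delta^{\mathrm{inv\ exch}}(z,(x,y))\le C\,\delta^{\mathrm{iid}}(z,(x,y))^{1-\epsilon}\left(\frac{|\mathbf Y|}{\delta^{\mathrm{iid}}(z,x)}\right)^{2+\epsilon}.\tag{1}$$

Here $z$ is the training set, $x$ is the test object, and $y\in\mathbf Y$ is a possible label. The functions $\delta^{\mathrm{inv\ exch}}$ and $\delta^{\mathrm{iid}}$ represent the algorithmically optimal TCM and iid predictor, and $\delta^{\mathrm{iid}}(z,x)$ is the randomness level of the data. (The exponent $1-\epsilon$ is misprinted as $1+\epsilon$ in [3], as the example $(0,\dots,0,1)$ given there shows.)

Vovk [9, 10] removed the unspecified constants. In particular, he showed [10] that for every order-invariant iid predictor $p$ and every $\epsilon\in(0,1)$ there is a TCM $p'$ such that $p'/p^{1-\epsilon}$, evaluated at a randomly chosen label, has expectation at most $e/\epsilon$. All these proofs convert p-values into integral tests (e-values) by a decreasing integrable function $f$ and then convert back. This costs a factor $1/(pf(p))$, which tends to infinity as $p\to0$ for every such $f$. The guarantees are therefore weakest for the most confident predictions.

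In this paper we remove that factor by treating different sample sizes together. A predictor can be run on both halves of its training set, so a p-value that is rare at one sample size becomes typical a few doublings later. We deduce that, at most sample sizes, only a few orders of magnitude of the p-value are relevant for a given test example.

Section 3 proves a version of (1) for specific predictors and most sample sizes, in which $1-\epsilon$ becomes $1$ and $2+\epsilon$ becomes $1+\epsilon$. Section 4 shows that ICM is also universal, even against predictors that are valid only under the true distribution. Section 5 carries the results for TCM over to optimal tests. Section 6 shows that the averaging over sample sizes cannot be dropped, shortened, or made uniform, and the last section lists open problems.

## 2 Specific predictors and sample sizes

Let $\mathbf X$ and $\mathbf Y$ be measurable spaces and $\mathbf Z:=\mathbf X\times\mathbf Y$. We write $z=(z_1,\dots,z_l)$ for the training set and $w=(x,y)$ for a test object with a postulated label. Logarithms are binary, and $\log^+t:=\max(0,\log t)$.

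A *predictor* is a family of measurable functions $p_l:\mathbf Z^l\times\mathbf Z\to[0,1]$, $l=1,2,\dots$; we usually omit the subscript. It is *valid under* a distribution $P$ in $\mathbf Z$ if

$$P^{l+1}\{p_l\le\gamma\}\le\gamma\qquad\text{for all $l$ and all }\gamma\in[0,1].\tag{2}$$

We use the terminology of [3]. A *Randomness Predictor* (RP) is valid under every $P$. An *Exchangeability Predictor* (EP) satisfies (2) with every exchangeable distribution in place of $P^{l+1}$. An *Invariant Exchangeability Predictor* (IEP) is an EP that does not depend on the order of $z_1,\dots,z_l$.

Put $z_{l+1}:=w$. A *TCM* is a predictor of the form

$$p(z,w)=\frac{\#\{i=1,\dots,l+1:\alpha_i\ge\alpha_{l+1}\}}{l+1},$$

where the strangeness $\alpha_i$ is a fixed real function of $z_i$ and the bag of the other $l$ examples. An *ICM* is a predictor of the form

$$p(z,w)=\frac{\#\{i=m+1,\dots,l+1:\alpha_i\ge\alpha_{l+1}\}}{l-m+1},\tag{3}$$

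where $\alpha_i$ is a fixed real function of $z_i$ and $(z_1,\dots,z_m)$. The examples $z_{m+1},\dots,z_l$ form its *calibration set*. Our ICMs always split the training set in half: $m=\lfloor l/2\rfloor$.

Every TCM is an IEP and every ICM is an EP. Conversely, for every IEP $t$ there is a TCM $p\le t$ ([3], Proposition 1). Indeed, let $\alpha_i$ be minus the value of $t$ when $z_i$ is put last. Then $p(z,w)$ is the fraction of permutations of $(z,w)$ on which $t$ is at most $t(z,w)$, and this is at most $t(z,w)$ by validity.

It remains to say how sample sizes are counted. Let $a\ge0$ and $K\ge1$ be integers. A *chain of type $(a,K)$* is a sequence of integers $l_1,\dots,l_K$ with

$$2^a\le l_1<2^{a+1},\qquad l_{k-1}=\lfloor l_k/2\rfloor\quad(k=2,\dots,K).$$

A random sample size is *of type $(a,K)$* if its distribution is a mixture of uniform distributions on such chains. There are two main examples:

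- A fixed sample size $l$ is of type $(\lfloor\log l\rfloor,1)$.
- The *logarithmic distribution* $\Lambda_{a,K}$ chooses $k$ uniformly from $\{a,\dots,a+K-1\}$ and then $l$ uniformly from $\{2^k,\dots,2^{k+1}-1\}$. It is the uniform mixture over all chains of type $(a,K)$. It gives each $l$ in its range a weight between $1/(Kl)$ and $2/(Kl)$.

The symbols $\Pr$ and $\mathbb E$ refer to drawing $l$ and then drawing $z$ from $P^l$. The predictors themselves are deterministic. The example $w$ will be fixed and arbitrary. Our bounds therefore also hold when $w$ is random and independent of $(l,z)$, for instance when it is a fresh object with a false label.

## 3 From Randomness Predictors to Transductive Confidence Machines

The following is our main result. Set $T_r:=8r(r+1)2^r$.

**Proposition 1** *For every Randomness Predictor $p$ there is a TCM $p^{\mathrm T}$ with the following property. For every distribution $P$, every $w\in\mathbf Z$, every random sample size of any type $(a,K)$, and all integers $r\ge1$ and $L\ge0$,*

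$$\Pr\left\{p^{\mathrm T}(z,w)>T_r\,p(z,w)\right\}\le\left(28+\frac{8a}{K}\right)r2^{-r},\tag{4}$$

$$\Pr\left\{p^{\mathrm T}(z,w)>T_r\max\left(p(z,w),2^{-L}\right)\right\}\le\left(16+\frac{8L}{K}\right)r2^{-r}.\tag{5}$$

We discuss the statement before proving it. Take $a=0$, so that all sample sizes below $2^K$ are counted. Then (4) gives

$$\Pr\{p^{\mathrm T}>tp\}=O\!\left(\frac{\log^3t}{t}\right)\qquad(t\to\infty),$$

uniformly in $p$, $P$, $w$, $K$, $\mathbf X$ and $\mathbf Y$. In particular, each moment of $p^{\mathrm T}/p$ of order in $(0,1)$ is bounded by a constant depending only on that order.

At the other extreme, $K=1$, the proposition applies to every single sample size. Inequality (5) then has a loss that grows with the logarithm $L$ of the reciprocal p-value, as in earlier work; for invariant $p$ this case does not improve on [10]. The new fact is that this logarithm is divided by the number $K$ of doublings. The constants are large, and we have not tried to optimize them.

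For comparison with (1), let $\mathbf Y$ be finite and let $x$ be the object of a fresh example drawn from $P$.

**Corollary 1** *Let $p$ and $p^{\mathrm T}$ be as in Proposition 1 and let $\epsilon>0$. There are a constant $C$ depending only on $\epsilon$ and a function $g(z,x)\in[0,1]$ such that:*

- *$g$ is a randomness test for logarithmically distributed sample sizes: $\Pr\{g\le\gamma\}\le\gamma$ for all $\gamma$, $P$ and $K$ when $l\sim\Lambda_{0,K}$;*
- *for all $z$ and $x$ with $g(z,x)>0$ and all labels $y$,*

$$p^{\mathrm T}(z,(x,y))\le C\,p(z,(x,y))\left(\frac{|\mathbf Y|}{g(z,x)}\right)^{1+\epsilon}.\tag{6}$$

**Proof** Let $\rho:=\max_yp^{\mathrm T}/p$. By (4) and the union bound, there is $c=c(\epsilon)$ such that $\Pr\{\rho\ge t\}\le c|\mathbf Y|t^{-1/(1+\epsilon)}$ for all $t>0$. Take $g:=\min(1,c|\mathbf Y|\rho^{-1/(1+\epsilon)})$ and $C:=c^{1+\epsilon}$. ∎

A simple example shows that neither $|\mathbf Y|$ nor $1/g$ can have an exponent below $1$ in (6). Let $\mathbf X=[0,1]$ and $\mathbf Y=\{1,\dots,|\mathbf Y|\}$, let $P$ be uniform, and let $t\ge|\mathbf Y|$ be an integer. Define an RP by $p(z,(x,y)):=1/t$ if $l\ge t$ and the $y$th training object is strictly the largest of the first $t$, and by $p:=1$ otherwise.

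By validity, any TCM $p'$ has $p'>1/2$ for at least $|\mathbf Y|/2$ labels on average. The position of the largest of the first $t$ objects is uniform, and it is independent of $x$ and the training bag. Hence, for every $l\ge t$, with probability at least $|\mathbf Y|/(2t)$ some label has $p'>(t/2)p$.

The proof of Proposition 1 uses four lemmas. First we enrich $p$ with everything it finds on the halves, quarters, and so on of the training set. Running an algorithm on disjoint blocks is the usual way of boosting confidence in PAC theory [2]; here it is done recursively, with weights that preserve validity.

For $l\ge1$ let $m:=\lfloor l/2\rfloor$, $z':=(z_1,\dots,z_m)$ and $z'':=(z_{m+1},\dots,z_{2m})$. Define $d_0:=0$ and

$$d_l(z,w):=\max\left\{0,\ \lceil-\log p_l(z,w)\rceil-2,\ d_m(z',w)-2,\ d_m(z'',w)-2\right\}.\tag{7}$$

The values of $d$ lie in $\{0,1,\dots,\infty\}$, and $2^{-d}\le4p$.

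**Lemma 1** *If $p$ is valid under $P$, then $P^{l+1}\{d_l\ge j\}\le2^{-j}$ for all integers $l,j\ge0$.*

**Proof** The cases $j=0$ and $l=0$ are trivial. Otherwise $d_l\ge j$ means that $p_l<2^{-j-1}$, or $d_m(z',w)\ge j+2$, or $d_m(z'',w)\ge j+2$. By induction on $l$, the probability of this is at most $2^{-j-1}+2\cdot2^{-j-2}$. ∎

The next lemma is a form of the corruption argument of [3] and [10]. Let $P_w$ be the distribution that outputs $w$ with probability $1/(l+1)$ and otherwise draws from $P$.

**Lemma 2** *For every measurable $F\ge0$ on $\mathbf Z^{l+1}$,*

$$\int F(z,w)\,P^l(dz)\le e(l+1)\int F\,dP_w^{l+1}.$$

*If $F$ is symmetric in all $l+1$ arguments, the factor $l+1$ can be omitted.*

**Proof** Expand $P_w^{l+1}$ as a mixture. For each position $i$, the component that has $w$ at position $i$ and independent draws from $P$ elsewhere has weight

$$\frac1{l+1}\left(\frac l{l+1}\right)^l\ge\frac1{e(l+1)}.$$

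Keep only the component $i=l+1$ for the first claim, and all $l+1$ of these components for the second. ∎

Now we construct the TCM. For an integer $j\ge0$, let $A_j(z,w)$ be the fraction of the $l!$ permutations of $z$ for which $d\ge j$, with $w$ kept last. Let $F_j(z,w)$ be the corresponding fraction of all $(l+1)!$ permutations of $(z,w)$. The ratio $A_j/F_j$ is Vovk's conformalization [9, 10] of the indicator of $\{d\ge j\}$. For $r\ge1$ put

$$\Gamma_{j,r}:=\left\{A_j>2^{-r}\left(1+2^jF_j\right)\right\}.$$

**Lemma 3** *(a) For any measurable family $d$ with values in $\{0,1,\dots,\infty\}$ there is a TCM $p^{\mathrm T}$ such that, for all $j$ and $r$, $p^{\mathrm T}\le2r(r+1)2^{r-j}$ on $\Gamma_{j,r}$.*

*(b) If $d$ is obtained by (7) from an RP, then for all $P$ and $w$,*

$$P^l\{z:d(z,w)\ge j,\ (z,w)\notin\Gamma_{j,r}\}\le\int2^{-r}\left(1+2^jF_j(z,w)\right)P^l(dz)\le4\cdot2^{-r}.\tag{8}$$

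**Proof** (a) The mean of $A_j$ over all permutations of a sequence is $F_j$, and $A_j>2^{j-r}F_j$ on $\Gamma_{j,r}$. By Markov's inequality, $\Gamma_{j,r}$ contains at most a fraction $2^{r-j}$ of these permutations (none if $F_j=0$). So its probability under any exchangeable distribution is at most $2^{r-j}$.

Let $t(z,w)$ be the infimum of $1$ and all numbers $2r(r+1)2^{r-j}$ with $(z,w)\in\Gamma_{j,r}$. Fix $\gamma\in(0,1]$. For each $r$, the sum of $2^{r-j}$ over the $j$ with $2r(r+1)2^{r-j}<\gamma$ is at most $\gamma/(r(r+1))$. Summing over $r$ shows that $\{t<\gamma\}$ has probability at most $\gamma$. Since this holds for all $\gamma$, $t$ is an EP. It is invariant, so there is a TCM $p^{\mathrm T}\le t$.

(b) Given the training bag, the event $d\ge j$ has probability $A_j$, and the bag determines whether $(z,w)\in\Gamma_{j,r}$. This gives the first inequality. Since $F_j$ is symmetric, Lemmas 2 and 1 give

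$$\int F_j(z,w)\,P^l(dz)\le e\int F_j\,dP_w^{l+1}=e\,P_w^{l+1}\{d\ge j\}\le e2^{-j}.$$

It remains to note that $1+e<4$. ∎

We would like to use (8) at the random level $j=d(z,w)$. A union bound over all levels would bring back the logarithmic loss. The next lemma, which is the key step, shows that on average few levels are needed.

**Lemma 4** *Let $d$ be obtained by (7) from any predictor. Fix $P$, $w$, a chain $l_1,\dots,l_K$, and integers $r\ge1$ and $L\ge0$. Let $D_k:=\min(d_{l_k}(z,w),L)$, where $z\sim P^{l_k}$. There are integers $0\le v_k\le u_k\le L$ such that each $D_k$ lies outside $[v_k,u_k]$ with probability at most $2\cdot2^{-r}$, and*

$$\frac1K\sum_{k=1}^K(u_k-v_k+1)\le4r-1+\frac{\min(2r,K)L}{K}.$$

**Proof** Extend the chain by $l_{k+1}:=2l_k$ for $k\ge K$. Put $\theta:=2^{-r}$ and, with $j$ ranging over $\{0,\dots,L\}$,

$$u_k:=\max\{j:P^{l_k}\{D_k\ge j\}\ge\theta\},\qquad v_k:=\max\{j:P^{l_k}\{D_k<j\}\le\theta\}.$$

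Each of the events $D_k>u_k$ and $D_k<v_k$ has probability at most $\theta$. Also $v_k\le u_k$, because $1-\theta\ge\theta$.

Let $s:=2r-1$. Unfolding (7) $s$ times gives $2^s$ disjoint blocks of length $l_k$ in a training set of length $l_{k+s}$, and $d_{l_{k+s}}\ge d_{l_k}-2s$ with $d_{l_k}$ evaluated on any one of these blocks. The blocks are independent, and each has $d_{l_k}\ge u_k$ with probability at least $\theta$. Therefore

$$P^{l_{k+s}}\{D_{k+s}<u_k-2s\}\le(1-\theta)^{2^s}\le\exp(-2^{r-1})\le e^{-r}\le\theta.$$

This gives $v_{k+s}\ge u_k-2s$, which is also trivially true when the right-hand side is negative. Hence

$$\sum_{k=1}^K(u_k-v_k+1)\le(2s+1)K+\sum_{k=1}^K(v_{k+s}-v_k).$$

The last sum is at most $KL$ term by term, and at most $sL$ by telescoping. Finally, $2s+1=4r-1$. ∎

**Proof of Proposition 1** Define $d$ by (7) and take $p^{\mathrm T}$ from Lemma 3(a); it depends only on $p$. It suffices to consider $l$ uniform on one chain.

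Let $D:=\min(d,L)$. At sample size $l_k$, apply (8) to each $j\in[v_k,u_k]$ and add the probability that $D\notin[v_k,u_k]$. Averaging over $k$ and using Lemma 4, we obtain

$$\Pr\{(z,w)\notin\Gamma_{D,r}\}\le2^{-r}\left(16r-2+\frac{4\min(2r,K)L}{K}\right).\tag{9}$$

On $\Gamma_{D,r}$ we have $p^{\mathrm T}\le2r(r+1)2^r2^{-D}\le T_r\max(p,2^{-L})$. This proves (5).

For (4), take $L:=a+K+r$. Since $l+1\le2^{a+K}$, Lemmas 2 and 1 give

$$P^l\{z:d(z,w)>L\}\le e(l+1)2^{-L-1}\le2\cdot2^{-r}.$$

Also $\min(2r,K)L\le2r(a+K)+Kr$. So (9) implies

$$\Pr\left\{d<\infty\text{ and }(z,w)\in\Gamma_{d,r}\right\}\ge1-\left(28+\frac{8a}K\right)r2^{-r}.\tag{10}$$

On this event $p^{\mathrm T}\le2r(r+1)2^r2^{-d}\le T_rp$. ∎

## 4 From valid predictors to Inductive Confidence Machines

We now use a simpler replacement predictor and allow a wider class of competitors.

**Proposition 2** *For every predictor $p$ there is an ICM $p^{\mathrm I}$ with the following property. For every $P$ under which $p$ is valid, every $w$, and every random sample size of any type $(a,K)$,*

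$$\mathbb E\log^+\frac{p^{\mathrm I}(z,w)}{\max\left(p(z,w),\frac1{l+1}\right)}\le12+\frac{3a}K.\tag{11}$$

*If $p$ is a Randomness Predictor, then also*

$$\mathbb E\log^+\frac{p^{\mathrm I}(z,w)}{p(z,w)}\le15+\frac{3a}K.\tag{12}$$

So an ICM trained on half of the data loses a bounded number of bits, on average over the sample sizes below any power of two, against a predictor trained on all of it. Because of the positive part, gains on some data sets cannot hide losses on others. The ICM is also cheap: it runs $p$ on fewer than $l$ fixed blocks of the training set, of total length $O(l\log l)$.

In (11) the competitor needs to be valid only under the distribution that generates the data. It may, for example, rely on a parametric model that happens to be correct. The ICM then matches it and remains valid if the model is wrong. Burnaev and Vovk [1] studied this kind of comparison for ridge regression. Some floor of order $1/l$ is necessary in (11), since the p-values (3) cannot be smaller.

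**Proof** Define $d$ by (7), and let $p^{\mathrm I}$ be the ICM with $\alpha_i:=-2^{-d_m(z',z_i)}$. Put $L:=a+K$ and $q:=\max(p,1/(l+1))$. Fix $l<2^{a+K}$ and set

$$D:=\min(d_l(z,w),L),\quad D':=\min(d_m(z',w),L),\quad D'':=\min(d_m(z'',w),L).$$

Then $D'$ and $D''$ are iid, $\max(D',D'')\le D+2$, and $2^{-D}\le4q$. In particular, $G:=D-D'+2$ is nonnegative.

For $j\ge0$ let

$$H_j:=2^j\,\frac{\#\{i=m+1,\dots,l:d_m(z',z_i)\ge j\}}{l-m+1}.$$

By Lemma 1, $\mathbb EH_j\le1$. Since $1/(l-m+1)\le2/(l+1)\le2q$, formula (3) gives

$$p^{\mathrm I}\le2q+2^{-D'}H_{D'}\le q\,2^G(2+H_{D'}).$$

Let $\nu$ be an integer minimizing $\mathbb E|D'-\nu|$. Conditioning on $D''$ shows that

$$\mathbb E|D'-\nu|\le\mathbb E|D'-D''|=2\,\mathbb E\left(\max(D',D'')-D'\right)\le2\,\mathbb EG.$$

Moreover, $2+H_{D'}\le2^{|D'-\nu|}S$, where $S:=2+\sum_j2^{-|j-\nu|}H_j$ has $\mathbb ES\le5$. By Jensen's inequality, for this $l$,

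$$\mathbb E\log^+(p^{\mathrm I}/q)\le3\,\mathbb EG+\log5.$$

Now take a chain $l_1,\dots,l_K$ and put $l_0:=\lfloor l_1/2\rfloor$. Let $\mu_k\in[0,L]$ be the mean of $\min(d_{l_k}(z,w),L)$. At sample size $l_k$ we have $\mathbb EG=\mu_k-\mu_{k-1}+2$, so the average of $\mathbb EG$ along the chain is at most $L/K+2=3+a/K$. This proves (11).

If $p$ is an RP, Lemma 2 gives $P^l\{z:p(z,w)\le\gamma\}\le e(l+1)\gamma$. Hence

$$\mathbb E\log\frac qp\le\int_0^\infty\min(1,e2^{-s})\,ds=2\log e<3,$$

and (12) follows. ∎

**Corollary 2** *Inequality (11) also holds for a TCM in place of $p^{\mathrm I}$, with $12$ replaced by another absolute constant.*

**Proof** Apply Lemma 3(a) to $d:=\lfloor-\log p^{\mathrm I}\rfloor$. Since $p^{\mathrm I}$ is an EP, $F_j\le2^{-j}$, and so $\Gamma_{j,r}\supseteq\{A_j>2^{1-r}\}$.

The number $A_{d(z,w)}(z,w)$ is the fraction of permutations of $z$ whose value of $d$ is at least the observed one. It is therefore at most $2^{1-r}$ with probability at most $2^{1-r}$. Outside this event $p^{\mathrm T}\le4r(r+1)2^rp^{\mathrm I}$. As this holds for every $r$, $\mathbb E\log^+(p^{\mathrm T}/p^{\mathrm I})$ is bounded by an absolute constant. ∎

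## 5 Optimal tests

In this section we return to the setting of (1). The set $\mathbf X$ is countable and effectively numbered, and $\mathbf Y=\{1,\dots,|\mathbf Y|\}$. All algorithms receive $|\mathbf Y|$ as an input, so constants do not depend on it.

As in [3], $\delta^{\mathrm{iid}}$ and $\delta^{\mathrm{inv\ exch}}$ are the smallest, to within a constant factor, upper semicomputable RP and IEP. We put $\delta^{\mathrm{iid}}(z,x):=\max_y\delta^{\mathrm{iid}}(z,(x,y))$.

**Proposition 3** *For every $\epsilon\in(0,1)$ there is $C$ such that the following hold.*

*(a) For every $P$, every $w$, every random sample size of any type $(a,K)$, and every $t\ge1$,*

$$\Pr\left\{\delta^{\mathrm{inv\ exch}}(z,w)>t\,\delta^{\mathrm{iid}}(z,w)\right\}\le C\left(1+\frac aK\right)t^{-1+\epsilon}.$$

*(b) For every training set $z$ and every $w=(x,y)$,*

$$\delta^{\mathrm{inv\ exch}}(z,w)\le C\,\delta^{\mathrm{iid}}(z,w)\left(\frac{|\mathbf Y|\log^2\left(4/\delta^{\mathrm{iid}}(z,w)\right)}{\delta^{\mathrm{iid}}(z,x)}\right)^{1+\epsilon}.$$

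The inequality $\delta^{\mathrm{iid}}\le C\delta^{\mathrm{inv\ exch}}$ always holds. So part (a) says that, for most sample sizes and most data, the two optimal predictors agree to within a constant factor. This is the accuracy to which they are defined. Part (b) is a by-product of the construction. It involves no averaging, and it implies (1) with $1+\epsilon$ in place of $2+\epsilon$.

**Proof** Apply the construction of Section 3 to $p:=\delta^{\mathrm{iid}}$. The sets $\{d\ge j\}$ are recursively enumerable, uniformly in $j$. Hence $A_j$ and $F_j$ have computable increasing approximations that reach their final values after finitely many steps. The sets $\Gamma_{j,r}$ need not be enumerable, so we enlarge them.

Fix a bag of $l+1$ examples. For an example $v$ in it, let $A_j(v)$ be the value of $A_j$ on any ordering that ends with $v$. For each $b=1,\dots,r$, enumerate the distinct $v$ with $A_j(v)>2^{-b}$. Accept $v$ unless this would bring the total multiplicity of the examples accepted for this $b$ above $2^{r-j+1}(l+1)$.

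Let $\Gamma'_{j,r}$ consist of the sequences whose last example is accepted for some $b$. This set is enumerable and invariant. Its probability under any exchangeable distribution is at most $2r\cdot2^{r-j}$.

We claim that $\Gamma_{j,r}\subseteq\Gamma'_{j,r}$. On $\Gamma_{j,r}$ we have $2^{-b}<A_j\le2^{1-b}$ for some $b\in\{1,\dots,r\}$, and $F_j<2^{r-j}A_j$. By Markov's inequality, the examples $v$ with $A_j(v)>2^{-b}$ form at most a fraction $2^bF_j<2^{r-j+1}$ of the bag. So all of them are accepted, including the last example.

As in Lemma 3(a), the infimum of $1$ and the numbers $4r^2(r+1)2^{r-j}$ with $(z,w)\in\Gamma'_{j,r}$ is an IEP. It is upper semicomputable. By optimality, there is $C_1$ such that

$$\delta^{\mathrm{inv\ exch}}\le C_1r^32^{r-j}\quad\text{on }\Gamma_{j,r}.\tag{13}$$

Part (a) follows from (13), (10) and $2^{-d}\le4\delta^{\mathrm{iid}}$.

For (b) we also need an enumerable version of the event in (8). Fix $w$ and a training bag with $N$ distinct orderings. Enumerate the orderings with $d\ge j$, and put the $i$th of them, followed by $w$, into $B_{j,r}$ if $i/N\le2^{-r}(1+2^jF_j)$.

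The set $B_{j,r}$ is enumerable and contains $\{d\ge j\}\setminus\Gamma_{j,r}$. Given the training bag, its probability is at most $2^{-r}(1+2^jF_j)$. By the second inequality in (8), $P^l\{z:(z,w)\in B_{j,r}\}\le4\cdot2^{-r}$.

Let $g(z,x)$ be the infimum of $1$ and the numbers

$$c_{j,r}:=4|\mathbf Y|(j+1)(j+2)r(r+1)2^{-r}$$

such that $(z,(x,y'))\in B_{j,r}$ for some label $y'$. Under any iid distribution, $\{g<\gamma\}$ has probability at most

$$\sum_{j\ge0,\ r\ge1}\frac{\gamma}{(j+1)(j+2)r(r+1)}=\gamma.$$

So $g$ is an upper semicomputable RP that ignores the test label, and $\delta^{\mathrm{iid}}(z,x)\le C_2g(z,x)$ for some constant $C_2$.

Given $z$ and $w$, put $j:=\max(0,\lceil-\log\delta^{\mathrm{iid}}(z,w)\rceil-2)$. This is finite, because every sequence has positive probability under some iid distribution. It satisfies

$$j\le d(z,w),\qquad2^{-j}\le4\delta^{\mathrm{iid}}(z,w),\qquad j+2\le\log\left(4/\delta^{\mathrm{iid}}(z,w)\right).$$

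Let $r\ge1$ be the smallest integer with $C_2c_{j,r}<\delta^{\mathrm{iid}}(z,x)$. Then $(z,w)\notin B_{j,r}$, and so $(z,w)\in\Gamma_{j,r}$. By the minimality of $r$,

$$r^32^r\le C_3\left(\frac{|\mathbf Y|(j+2)^2}{\delta^{\mathrm{iid}}(z,x)}\right)^{1+\epsilon},$$

where $C_3$ depends only on $\epsilon$ and $C_2$. Substituting this into (13) proves (b). ∎

## 6 Limits of universality

In this section $\mathbf Y=\{0,1\}$. For a sequence $\zeta\in\mathbf Z^{l+1}$, let $\bar\zeta$ be the same sequence with its last label flipped. When $\zeta\sim P^{l+1}$, the number $p(\bar\zeta)$ is the p-value of the false label.

Our first lower bound shows that the dependence on $a/K$ cannot be removed.

**Proposition 4** *Let $\gamma\in(0,1/8)$, let $\lambda\ge10\gamma^{-3}$ be an integer, and let $a\ge2\lambda K$. There are a finite $\mathbf X$ and a Randomness Predictor $p$ with the following property. For every Exchangeability Predictor $p'$ there is $P$ such that, when $l\sim\Lambda_{a,K}$ and $\zeta\sim P^{l+1}$,*

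$$\Pr\left\{p'(\bar\zeta)>\frac{\gamma^2\sqrt\lambda}{4}\,p(\bar\zeta)\right\}\ge1-8\gamma.$$

Propositions 1, 2 and 4 together give a dichotomy for both TCM and ICM. Consider a family of windows $[2^a,2^{a+K})$ with their logarithmic distributions. The loss factor can be kept bounded in probability, uniformly in the object space, the RP and the distribution, if and only if $a/K$ is bounded. Thus the window $[N^{1-c},N]$ is long enough for every fixed $c\in(0,1)$, and $[N^{1-o(1)},N]$ is not.

Nor can logarithmic weights be replaced by equal weights on $\{1,\dots,N\}$. For $N=2^{a+K}-1$, equal weights give the event in Proposition 4 probability at least $1-2^{-K}-8K\gamma$. Fixing a large $K$, then a small $\gamma$, and letting $a\to\infty$ gives a loss of order at least $\sqrt{\log N}$ at most of the sample sizes up to $N$.

The second lower bound shows that the logarithm in Proposition 2 cannot be replaced by any positive power, or by any increasing function of larger order. In this respect TCM is strictly better than ICM.

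**Proposition 5** *Let $r\ge3$ and $K>2r$ be integers. There are a finite $\mathbf X$ and a TCM $\hat p$ with the following property. For every ICM $p^{\mathrm I}$ there is $P$ such that, when $l\sim\Lambda_{0,K}$ and $\zeta\sim P^{l+1}$,*

$$\Pr\left\{p^{\mathrm I}(\bar\zeta)>2^{r-10}\,\hat p(\bar\zeta)\right\}\ge\frac1{16r}.$$

Both proofs use one construction. Increasingly accurate approximations to the labelling function are hidden in the objects by Shamir's secret sharing [6]. In Proposition 4 the RP gains because no iid distribution can make an exact binomial count likely, an effect that goes back to [8].

Fix $\gamma\in(0,1/8]$, a set $U$ of $M$ *indices*, subsets $U_1,\dots,U_L\subseteq U$, and positive integers $h_1,\dots,h_L$. Put $\eta_i:=\gamma2^{-i}$ for $0\le i\le L$ and $\eta_{L+1}:=0$.

Define random elements of $\{0,1\}^U$ by $f_0:=0$ and $f_{i+1}:=f_i\oplus\xi_i$ for $i=0,\dots,L$. Here all bits $\xi_i(u)$ are independent, with

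$$\mathbb E(-1)^{\xi_i(u)}=\frac{1-2\eta_i}{1-2\eta_{i+1}}.$$

Let $f:=f_{L+1}$. Then $f\oplus f_i$ is independent of $f_0,\dots,f_i$, and its bits are independent and equal to $1$ with probability $\eta_i$.

Identify $\{0,1\}^U$ with the field of $2^M$ elements, and $U$ with a set of nonzero elements of this field. For $i=1,\dots,L$ let $g_i$ be a polynomial of degree less than $h_i$ whose constant term is $f_i$ and whose other coefficients are independent and uniform. Its values at $h_i$ distinct points determine $f_i$. Its values at fewer than $h_i$ distinct points of $U$ are independent and uniform, whatever $f_i$ is.

An object is an index $u\in U$ together with one field element, its $i$th *share*, for each $i$ with $u\in U_i$. Let $\omega$ stand for all the random choices above. The distribution $P_\omega$ draws $u$ uniformly and outputs the object with index $u$ and shares $g_i(u)$, labelled $f(u)$.

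For sequences in $\mathbf Z^{l+1}$, with indices $u_k$ and labels $y_k$, we use the following notation.

- $\Delta$ is the event that all indices are distinct.
- $I$ is the largest $i$ such that at least $h_i$ examples have their index in $U_i$, and $I:=0$ if there is no such $i$.
- If $\Delta$ holds and $I>0$, then $\hat f$ is the constant term obtained by interpolating the $I$th shares of the $h_I$ examples with the smallest indices in $U_I$. Otherwise $\hat f:=0$.
- $\hat p$ is the TCM with $\alpha_k:=y_k\oplus\hat f(u_k)$. It is indeed a TCM, because $\hat f$ depends only on the bag of objects.

**Lemma 5** *Fix $l$, draw $\omega$, and then draw $\zeta\sim P_\omega^{l+1}$. For every EP $p'$,*

$$\Pr\left\{\Delta,\ p'(\bar\zeta)\le\gamma^22^{-I}\right\}\le\gamma,\qquad\Pr\left\{\Delta,\ (l+1)\eta_I\ge1,\ \hat p(\bar\zeta)>2^{1-I}\right\}\le2\gamma.$$

**Proof** Condition on a sequence of distinct indices with $I=i$. The observed shares numbered above $i$ are uniform, and they are independent of all the $\xi$'s and of $g_1,\dots,g_i$. The other shares are determined by $g_1,\dots,g_i$, which are independent of $f\oplus f_i$. Also $\hat f=f_i$. So, given the objects, the bits $\alpha_1,\dots,\alpha_{l+1}$ of $\zeta$ are independent and equal to $1$ with probability $\eta_i$.

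It follows that, within the event $E_i:=\Delta\cap\{I=i\}$, flipping the last label multiplies the probability of a sequence by at least $\eta_i$. The event $E_i$ is symmetric, so $\zeta$ is exchangeable conditionally on it. Hence

$$\Pr\{E_i,\ p'(\bar\zeta)\le\gamma\eta_i\}\le\frac1{\eta_i}\Pr\{E_i,\ p'(\zeta)\le\gamma\eta_i\}\le\gamma\Pr(E_i).$$

Summing over $i$ gives the first inequality.

For the second, condition on $E_i$, where $(l+1)\eta_i\ge1$. With probability $1-\eta_i\ge1-\gamma$ we have $\alpha_{l+1}=0$ in $\zeta$, and then

$$\hat p(\bar\zeta)=\frac{1+\alpha_1+\dots+\alpha_l}{l+1}.$$

The right-hand side has mean at most $2\eta_i$. By Markov's inequality it exceeds $2\eta_i/\gamma=2^{1-i}$ with probability at most $\gamma$. ∎

In both proofs below we take $M$ so large that $\Pr(\Delta)\ge1-\gamma$ at every sample size under consideration. It suffices to prove the bounds for random $\omega$, since some $P=P_\omega$ then attains them.

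**Proof of Proposition 4** Let $M$ be a multiple of $2^{a+K}$. For $k=0,\dots,K-1$ choose $V_k\subseteq U$ of size $M\lambda2^{-a-k}$, and let $N_k$ be the number of examples with index in $V_k$. Put $L:=\lambda K$. For $i=k\lambda+b$ with $1\le b\le\lambda$, put $U_i:=V_k$ and $h_i:=\lambda+b$. Define

$$p:=\frac{2^{2-I}}{\sqrt\lambda}\quad\text{if }2^a\le l<2^{a+K},\ \ \lambda\nmid I,\ \text{ and }\hat p\le2^{1-I},$$

and $p:=1$ otherwise.

We check that $p$ is valid under an arbitrary iid distribution. If $I=i=k\lambda+b$ with $1\le b<\lambda$, then $N_k=\lambda+b$ exactly. By Stirling's formula, a binomial variable with $n$ trials takes a given value $h\in[1,n/2]$ with probability at most

$$\sqrt{\frac{n}{2\pi h(n-h)}}\le h^{-1/2}.$$

As $l+1>2^a\ge4\lambda$, the event $I=i$ has probability at most $\lambda^{-1/2}$. This event is symmetric, so conditionally on it $\hat p\le2^{1-i}$ has probability at most $2^{1-i}$. Therefore, for every $i_0\ge1$, the probability that $p\le2^{2-i_0}/\sqrt\lambda$ is at most

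$$\sum_{i\ge i_0}\frac{2^{1-i}}{\sqrt\lambda}=\frac{2^{2-i_0}}{\sqrt\lambda}.$$

Thus $p$ is an RP.

Now draw $l\sim\Lambda_{a,K}$ and $\zeta\sim P_\omega^{l+1}$. Define $k$ by $2^{a+k}\le l<2^{a+k+1}$ and put $\theta:=(l+1)2^{-a-k}$. With probability at least $1-2\gamma-2^{-a}\ge1-3\gamma$ we have $\theta\in[1+\gamma,2-\gamma]$. Fix such an $l$.

The count $N_{k+s}$ has mean $\theta\lambda2^{-s}$ and variance at most $2\lambda2^{-s}$. Chebyshev's inequality gives

$$\Pr\{N_k\notin(\lambda,2\lambda)\}\le\frac2{\gamma^2\lambda},\qquad\Pr\{N_{k+s}>\lambda\}\le\frac{8\cdot2^{-s}}{\gamma^2\lambda}\quad(1\le s<K-k).$$

These probabilities sum to at most $10/(\gamma^2\lambda)\le\gamma$. Outside these events, $I=k\lambda+N_k-\lambda$ is not a multiple of $\lambda$. We always have $(l+1)\eta_I\ge\gamma2^{a-\lambda K}\ge\gamma2^\lambda\ge1$.

Now exclude the complement of $\Delta$ and the two events of Lemma 5. With total probability at least $1-8\gamma$, we have both $p(\bar\zeta)=2^{2-I}/\sqrt\lambda$ and $p'(\bar\zeta)>\gamma^22^{-I}$. ∎

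**Proof of Proposition 5** Let $n:=\lfloor(K-1)/(2r)\rfloor$, so that $n\ge K/(4r)$. Take

$$\gamma:=1/8,\qquad L:=rn,\qquad U_i:=U,\qquad h_i:=2^{2r\lceil i/r\rceil}.$$

Fix $k\in\{1,\dots,n\}$, put $h:=2^{2rk}$, and let $h\le l<3h/2$. Then $I=rk$ and $(l+1)\eta_I\ge2^{rk}/8\ge1$.

Delete all calibration examples of $p^{\mathrm I}$ except the first $h/8$. Let $p'$ be the p-value computed as in (3) from the shortened sequence, with the same $m$ and the same strangeness function. It is valid under exchangeability of the shortened sequence, and

$$p^{\mathrm I}\ge\frac{h/8+1}{3h/4+1}\,p'\ge\frac{p'}6.$$

The shortened sequence has length between $h/2$ and $7h/8$, so its value of $I$ is $r(k-1)$.

Apply the first inequality of Lemma 5 to the shortened sequence and the second to the full one. With probability at least $1-4\gamma=1/2$,

$$p^{\mathrm I}(\bar\zeta)>\frac{2^{-r(k-1)}}{6\cdot64}\qquad\text{and}\qquad\hat p(\bar\zeta)\le2^{1-rk}.$$

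The ratio then exceeds $2^r/768>2^{r-10}$. The sample sizes considered have total $\Lambda_{0,K}$-weight $n/(2K)\ge1/(8r)$. ∎

## 7 Future research

Several questions remain open:

- The constants in Propositions 1 and 2 are too large for practical use. It would be useful to find the best ones.
- For $a=0$, the best possible bound on the probability that TCM loses a factor $t$ lies between the orders $1/t$ and $(\log^3t)/t$. We do not know its exact order.
- For short windows, the typical loss factor in the worst case lies between the order $\sqrt{a/K}$ and, up to logarithmic factors, $a/K$.
- Against predictors that are valid only under the true distribution, we have bounded only the expected logarithm of the loss. Does TCM satisfy a bound like (5) against them, for p-values down to the order $1/l$?
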